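# The Price of Estimating Period by Period: A Bias–Variance Frontier for Sparse Gaussian Cross-Sections

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Double Selection Lasso Factor Model of Baybutt (2024) fits one sparse regression per period and then aggregates. Aggregation reduces variance but not bias, so we ask how small the bias in one period can be. We study Gaussian cross-sections with $N$ assets and $p\sim\kappa N$ characteristics. The coefficients and the rows of the precision matrix have at most $s\le N^{1/4}$ nonzero entries, and the covariance matrix has bounded absolute row sums. For each fixed $l\ge1$, reducing the worst-case bias below order $s^{\,l-1+2^{-\lfloor l/2\rfloor}}N^{-(l+1)/2}$ multiplies the efficient variance by at least $1+\kappa+\dots+\kappa^l$. The variance constants are attained exactly, and the bias orders up to logarithms. For independent periods, and away from the transition points, this gives the exact minimax risk of averaging period-by-period estimates. When $p$, $N$ and the number of periods are comparable and $s\to\infty$, the inflation factor is $1+p/N$.

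## 1 Introduction

We determine how much can be gained by improving the first step of the Double Selection Lasso Factor Model (DSLFM). The main result is a lower bound for every estimator of a coefficient in one cross-section, together with an estimator that matches it.

**Factor Model.** Baybutt (2024) models the returns of $N$ assets over $T$ periods as
$$r_{i,t}=z_{i,t}^\top c_t+\epsilon_{i,t},\qquad c_t=\Gamma f_t. \tag{1}$$
Here $z_{i,t}\in\mathbb R^p$ contains lagged characteristics, $f_t\in\mathbb R^k$ is latent, and $\Gamma$ has at most $s$ nonzero rows. The DSLFM estimates each entry of each $c_t$ by double selection, applies PCA, and soft-thresholds the loadings. Its stated rate for $\Gamma$ is $\sqrt{s\log(Tp)/N}$, which does not improve with $T$.

Before thresholding, the estimated loading is the time average $T^{-1}\sum_t\hat c_t\hat f_t^\top$. A long panel helps such an average only until it reaches the bias of $\hat c_t$.

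**Bias–Variance Frontier.** Let $p/N\to\kappa\in(0,\infty)$, and define
$$\alpha_l=l-1+2^{-\lfloor l/2\rfloor},\qquad B_l=\frac{s^{\alpha_l}}{N^{(l+1)/2}},\qquad V_l=\sum_{a=0}^l\kappa^a,\qquad T_l=\frac1{NB_l^2}.$$
In the sparse Gaussian model of Section 3, bias $o(B_l)$ forces a variance at least $V_l$ times the usual efficiency bound. That variance suffices for bias $B_{l+1}$, up to logarithms. The frontier is therefore a staircase.

| $l$ | Bias level $B_l$ | Variance factor needed to go below it | Panel length $T_l$ at which it binds |
|---|---|---|---|
| 1 | $s/N$ | $1+\kappa$ | $N/s^2$ |
| 2 | $s^{3/2}/N^{3/2}$ | $1+\kappa+\kappa^2$ | $N^2/s^3$ |
| 3 | $s^{5/2}/N^2$ | $1+\dots+\kappa^3$ | $N^3/s^5$ |
| 4 | $s^{13/4}/N^{5/2}$ | $1+\dots+\kappa^4$ | $N^4/s^{13/2}$ |

Multiplying operator-norm errors suggests the exponent $l$ for $s$. Multiplying Euclidean errors suggests $(l+1)/2$. For $l\ge3$, the true exponent lies strictly between them. It comes from chains of weak confounders whose layers widen as $s,s^{3/2},s^{7/4},\dots$ and then narrow again.

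**Panel Consequences.** Suppose the periods are independent and $T_m\ll T\ll T_{m+1}$, with a logarithmic margin on the right. The best average of period-by-period estimates then has worst-case normalized risk $(V_m+o(1))/(NT)$. If the sparse regressions may change freely over time, no estimator of their average coefficient does better. With a modified first step, the three-step procedure attains variance factor $V_m$ for the loadings even with latent factors, and improves the DSLFM rate by $\sqrt T$.

## 2 Literature Review

Model (1) is a sparse version of the instrumented factor model of Kelly, Pruitt, and Su (2019). Its first step combines Fama and MacBeth (1973) with Belloni, Chernozhukov, and Hansen (2014). Lee et al. (2017) and Battey et al. (2018) show that averages of debiased Lasso estimates retain full-sample accuracy for up to about $N/s^2$ samples, ignoring logarithms. We identify the best possible average beyond that range.

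The closest efficiency bound is that of Janková and van de Geer (2018), for estimators with bias $o(N^{-1/2})$. It corresponds to our step $l=0$. Ren et al. (2015) and Cai and Guo (2017) establish the term $s\log p/N$ in the minimax error by hiding one layer of confounders. Wüthrich and Zhu (2023) study the omitted variable bias of double selection itself. Derumigny and Schmidt-Hieber (2023) prove bias–variance lower bounds for sparse vectors and their squared norms. These results do not give the constants $V_l$ or the higher exponents $\alpha_l$.

Higher-order bias correction is well established. Our U-statistic is of the type developed by Robins et al. (2008) and Liu et al. (2017); see also Kong and Valiant (2018). Mackey, Syrgkanis, and Zadik (2018) and Bonhomme, Jochmans, and Weidner (2026) study higher-order orthogonality. Chetverikov, Sørensen, and Tsyvinski (2026) debias the Lasso twice and report a moderate increase in variance in simulations. We show how much variance any such correction must add in our model, and we sharpen the bias analysis to match.

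The lower bound uses the variance inequality of Bhattacharyya (1946) and Barankin (1949). Its expansion over multigraphs resembles low-degree likelihood calculations (Kunisky, Wein, and Bandeira, 2019). The confounding graphs are built from random lifts (Amit and Linial, 2002).

## 3 Period-by-Period Estimation

### 3.1 Setup

**Setting and Observable Random Variables.** Each period supplies a cross-section $(Z_t,r_t)=(z_{i,t},r_{i,t})_{i\le N}$. We condition on the factor path and drop $t$ when discussing one period.

**Parameters.** A cross-section has parameter $\theta=(c,\Sigma,\sigma)$, where $\Sigma$ is the covariance of the characteristics and $\sigma^2$ is the error variance. Put $\Omega=\Sigma^{-1}$. The regression of characteristic $j$ on the others is sparse exactly when row $j$ of $\Omega$ is sparse. The DSLFM requires this for every $j$.

**Goal.** For an estimator $\phi$ of $c_1$, we seek the attainable values of
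$$\operatorname{bias}(\phi)=\sup_{\theta\in\Theta}|\mathbb E_\theta\phi-c_1|,\qquad \operatorname{var}(\phi)=\sup_{\theta\in\Theta}\frac{N\operatorname{Var}_\theta\phi}{\sigma^2\Omega_{11}},$$
where $\Theta$ is defined in Assumption 2. The usual efficiency bound is $\operatorname{var}(\phi)=1$.

### 3.2 Estimation

Fix an order $m\ge0$. The procedure has four steps.

1. *Pilot.* Let $\hat\Psi$ be the second-moment matrix of $(z_i,r_i)$ over the first $n=\lceil N/\log N\rceil$ assets, and let $\Psi(\theta)$ be its expectation. Choose measurably
$$\tilde\theta\in\arg\min_{\theta\in\Theta}\ \max_{1\le|J|\le4s^2}|J|^{-1/2}\big\|(\hat\Psi-\Psi(\theta))_{JJ}\big\|.$$

2. *Correction.* Let $\mathbb U$ average over tuples of distinct indices among the remaining assets. Set
$$\hat c^{(m)}=\tilde c+\sum_{l=0}^m\mathbb U\Big[(I-\tilde\Omega z_{i_1}z_{i_1}^\top)\cdots(I-\tilde\Omega z_{i_l}z_{i_l}^\top)\,\tilde\Omega z_{i_0}(r_{i_0}-z_{i_0}^\top\tilde c)\Big]. \tag{2}$$

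3. *PCA.* Stack the pilots $\tilde c_t^\top$ into a $T\times p$ matrix $\tilde C$. Let $\hat F$ be $\sqrt T$ times its $k$ leading left singular vectors. Set $\hat\Gamma=T^{-1}\sum_t\hat c_t^{(m)}\hat f_t^\top$.

4. *Soft-threshold.* For each row, set $\check\Gamma_j=(1-\tau/\|\hat\Gamma_j\|)_+\hat\Gamma_j$. Here $\tau$ is a sufficiently large constant times $\sqrt{\log p/(NT)}$.

The pilot uses knowledge of $\Theta$ and an exhaustive search. It serves to show that the lower bounds are sharp, and we make no claim about computation.

### 3.3 Asymptotic Theory

#### 3.3.1 Regularity Conditions

**Assumption 1 (Sampling).** The variables $z_{i,t}\sim\mathcal N(0,\Sigma_t)$ and $\epsilon_{i,t}\sim\mathcal N(0,\sigma_t^2)$ are all independent, and $r_{i,t}=z_{i,t}^\top c_t+\epsilon_{i,t}$.

**Assumption 2 (Parameter Space).** Fix $M\ge2$. Each $\theta_t$ lies in the set $\Theta$ defined by:

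- (i) $c$ and each row of $\Omega$ have at most $s$ nonzero entries;
- (ii) $\|c\|\le M$, and $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/M,M]$;
- (iii) the absolute row sums of $\Sigma$ are at most $M$.

**Assumption 3 (Rates).** $N\to\infty$, $p/N\to\kappa\in(0,\infty)$, and $4\le s\le N^{1/4}$.

The bound $s\le N^{1/4}$ follows from Baybutt's Assumption ASR(ii) when $T$ grows at most polynomially. Assumptions 1 and 2(iii) go beyond his conditions. The lower bounds carry over to any larger model, but the upper bounds do not cover serially dependent characteristics. Assumption 2(iii) is needed only for the upper bounds with $m\ge2$.

#### 3.3.2 Theory Results

All proofs are in Appendix A.

**One Cross-Section.**

**Theorem 1 (Bias–Variance Frontier).** *Under Assumptions 1–3, fix $m\ge0$.*

*(i) Every sequence of estimators with $\operatorname{bias}(\phi)=o(B_m)$ satisfies $\liminf\operatorname{var}(\phi)\ge V_m$.*

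*(ii) Estimator (2) satisfies $\operatorname{var}(\hat c_1^{(m)})\to V_m$ and $\operatorname{bias}(\hat c_1^{(m)})=O(B_{m+1}\log^{m+2}N)$.*

For any fixed variance budget strictly between $V_m$ and $V_{m+1}$, the least attainable bias is therefore $B_{m+1}$ up to logarithms. If $\kappa<1$, the constants increase to $1/(1-\kappa)$, the variance factor of least squares. The staircase thus joins the debiased Lasso to the unbiased estimator. If $\kappa\ge1$, no estimator with bounded $\operatorname{var}(\phi)$ has bias smaller than every power of $1/N$.

**Averages over Time.** Take known weights with $T^{-1}\sum_tw_t^2=1$ and $|w_t|\le M$. Define
$$\psi=\frac1T\sum_tw_tc_{t,1},\qquad \mathcal R(\hat\psi)=\frac{NT\,\mathbb E(\hat\psi-\psi)^2}{T^{-1}\sum_tw_t^2\sigma_t^2\Omega_{t,11}}.$$
With $w_t=1$, the target is the Fama–MacBeth average. In a one-factor model with $w_t=f_t$, it is the loading $\Gamma_1$. Call an estimator *additive* if it has the form $T^{-1}\sum_t\phi_t(Z_t,r_t)$, for arbitrary functions $\phi_t$.

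**Theorem 2 (Exact Panel Risk).** *Under Assumptions 1–3, fix $m\ge0$ and suppose that*
$$T/T_m\to\infty,\qquad T\log^{2m+4}N=o(T_{m+1}). \tag{3}$$
*The minimax value of $\mathcal R$ tends to $V_m$ in each of the following problems.*

*(i) The parameters $\theta_1,\dots,\theta_T$ range freely over $\Theta$, and all estimators are allowed.*

*(ii) Model (1) holds with one observed factor $f_t=w_t\in\{-1,1\}$ and a time-invariant $(\Gamma,\Sigma,\sigma)\in\Theta$, and only additive estimators are allowed.*

*In both problems, $T^{-1}\sum_tw_t\hat c_{t,1}^{(m)}$ attains the limit.*

The DSLFM is motivated by panels with $p\asymp N\asymp T$. If $s\to\infty$, then (3) holds there with $m=1$, since $T_1=N/s^2$ and $T_2\ge N^{5/4}$. The constant is $1+\kappa$, so with as many characteristics as assets the risk doubles.

The restriction in (ii) is essential. The pairs $(z_{i,t},f_tr_{i,t})$ form a single sample of size $NT$, and $\hat c^{(0)}$ applied to that sample has constant one. (The proof of Theorem 1(ii) needs only $p=O(N)$.) Thus $V_m$ is the cost of treating the periods separately.

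**Latent Factors.** Let $F$ have rows $f_t^\top$, and write $H=F^\top\hat F/T$.

**Proposition 1 (Loadings).** *Let Assumptions 1–3 and model (1) hold, with $k$ fixed and known. Suppose $F^\top F/T=I_k$, $\max_t\|f_t\|\le M$, and the smallest singular value of $\Gamma$ is at least $1/M$. Suppose also that $T\ge N^\delta$ for some $\delta>0$ and $T\log^{2m+4}N=o(T_{m+1})$. Then $H^\top H\to_pI_k$,*
$$\|\check\Gamma-\Gamma H\|_F=O_p\Big(\sqrt{\frac{s\log p}{NT}}\Big),$$
*and, for each $j$,*
$$\sqrt{NT}\,\Xi_j^{-1/2}(\hat\Gamma_j-H^\top\Gamma_j)\to_d\mathcal N(0,V_mI_k),\qquad \Xi_j=\frac1T\sum_t\sigma_t^2\Omega_{t,jj}\hat f_t\hat f_t^\top.$$

A suitable $m$ exists for every polynomially growing $T$. We scale $\Gamma$ to have singular values of order one, because a positive definite limit for $\Gamma^\top\Gamma/p$, as in Baybutt (2024), is incompatible with bounded rows when $s=o(p)$.

The next result shows that a first step with less variance cannot achieve the $\sqrt{NT}$ rate beyond $T_1$. It allows the factor estimates to depend on the whole panel.

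**Proposition 2 (Low-Variance First Steps).** *Under Assumptions 1–3, suppose $T/T_1\to\infty$. Let $\phi$ be odd in the returns, with*
$$\limsup_N\sup_{\theta\in\Theta}\frac{N\,\mathbb E_\theta(\phi-c_1)^2}{\sigma^2\Omega_{11}}<1+\kappa.$$
*There are a constant $a>0$ and one-factor models, with $f_t=\pm1$ and $\|\Gamma\|\ge1$, in which*
$$\Pr\Big(\Big|\frac1T\sum_t\phi(Z_t,r_t)\hat f_t-H\Gamma_1\Big|\ge\frac{as}N\Big)\to1$$
*for all factor estimates satisfying $T^{-1}\sum_t(\hat f_t-f_t)^2=o_p(s^2/N)$.*

The factor rate stated by Baybutt is fast enough for this condition when $s/\log(Tp)\to\infty$. The hypothesis on $\phi$ concerns second moments, and we do not verify it for a particular tuning of double selection.

## Appendix A. Technical Details and Proofs

### A.1 Notation

The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{1\to1}$ is the largest absolute column sum. For symmetric matrices, $\langle A,A'\rangle=\operatorname{tr}AA'$. We write $(x)_a=x(x-1)\cdots(x-a+1)$. Constants $C$ do not depend on $N,T,s$ or $\theta$, and $N$ is taken large throughout.

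### A.2 A Least Favorable Signed Measure

Put $y=r-z_2$, and index the coordinates of $(z,y)$ by $\{1,\dots,p,y\}$. Under $\theta_0=(e_2,I,1)$ this vector is standard normal. Write $\mathbb E_0$ for expectation under $\theta_0$. Let $L_A$, or $L_\theta$, be the likelihood ratio of $N$ draws from $\mathcal N(0,I+A)$ against $\theta_0$.

For a multigraph $G$ with loops and edge multiplicities $G_e$, put $A^G=\prod_eA_e^{G_e}$. The multinomial theorem gives
$$(1-\langle A,A'\rangle)^{-N/2}=\sum_G\omega_GA^GA'^G,\qquad \omega_G=\frac{2^{d'}\prod_{i=0}^{d-1}(N/2+i)}{\prod_eG_e!}, \tag{4}$$
where $G$ has $d$ edges, of which $d'$ are not loops.

**Lemma A1.** *For a finitely supported signed measure $\nu$ on symmetric matrices with $\|A\|_F<1$,*
$$\mathbb E_0\Big(\int L_A\,d\nu\Big)^2\le\sum_G\omega_G\Big(\int A^Gd\nu\Big)^2.$$

*Proof.* Gaussian integration and the exponential formula give
$$\mathbb E_0L_AL_{A'}=\det(I-AA')^{-N/2}=\sum_{d\ge0}\frac1{d!}\sum_{\pi\in S_d}(N/2)^{\operatorname{cyc}(\pi)}\prod_{\gamma\text{ cycle of }\pi}\operatorname{tr}\big[(AA')^{|\gamma|}\big].$$
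Each product of traces is the inner product of $A^{\otimes d}$ with a copy of $A'^{\otimes d}$ whose $2d$ indices have been permuted. By Cauchy–Schwarz, its integral against $\nu\otimes\nu$ is at most
$$\Big\|\int A^{\otimes d}d\nu\Big\|_F^2=\iint\langle A,A'\rangle^d\,d\nu\,d\nu.$$
Now use $\sum_\pi x^{\operatorname{cyc}(\pi)}=\prod_{i<d}(x+i)$ and (4). All series converge absolutely because $\|A\|_F\|A'\|_F<1$. ∎

**The chain of length $l$.** Fix $0\le l\le m$ and a sequence $\varepsilon\to0$ with $\varepsilon\ge1/N$. Put $\mu=\sqrt{\varepsilon/N}$ and $q=(s-1)/3$. We build a random graph with layers $U_0=\{1\},U_1,\dots,U_l,U_{l+1}=\{y\}$.

- Layer $i$ has depth $i'=\min(i,l+1-i)$. Its size $n_i$ is the largest power of two not exceeding $q^{2-2^{1-i'}}$.
- Let $h_i$ be the smallest power of two with $h_i^2\ge\min(n_i,n_{i+1})$. It divides both sizes. To form link $i$, split $U_i$ and $U_{i+1}$ into groups of size $h_i$. Join each group of $U_i$ to each group of $U_{i+1}$ by an independent uniform perfect matching.
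- Label the inner vertices by an independent uniform injection into $\{3,\dots,p\}$.

Each vertex of $U_i$ has exactly $n_{i+1}/h_i$ neighbors in $U_{i+1}$. Within a link, all degrees are at most
$$\frac{\max(n_i,n_{i+1})}{\sqrt{\min(n_i,n_{i+1})}}\le\sqrt2\,q,$$
so total degrees are at most $s-1$.

Let $W$ be $\mu$ times the adjacency matrix, and put $\bar W=\sum_{d\ge1}W^d$. Then $\|W\|_{1\to1}\le s\mu\to0$. The paths from $1$ to $y$ with $l+1$ edges have the nonrandom total weight
$$b_l=\mu^{l+1}\prod_{i=0}^l\frac{n_{i+1}}{h_i}\asymp\mu^{l+1}\prod_{i=0}^l\sqrt{\max(n_i,n_{i+1})}\asymp\varepsilon^{(l+1)/2}B_l. \tag{5}$$
Indeed, for $l=2h-1$ the exponent of $q$ is $2\sum_{i=1}^h(1-2^{-i})=\alpha_l$. For $l=2h$, the middle link adds $1-2^{-h}$, which again gives $\alpha_l$.

Let $\xi$ be a diagonal matrix of independent uniform signs, and put $W^\xi=\xi W\xi$. Give $(z,y)$ the precision matrix $I-W^\xi$, so that $A=\xi\bar W\xi$. The corresponding regression has
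$$c=e_2+W^\xi_{zy},\qquad \sigma=1,\qquad \Omega=I-W^\xi_{zz}-W^\xi_{zy}W^\xi_{yz}.$$
The vector $c$ has at most $1+q$ nonzero entries. Rows of $\Omega$ in $U_l$ have at most $(1+\sqrt2)q$, and the other rows have at most $s$. Since $\|A\|_{1\to1}\le2s\mu$, this parameter lies in $\Theta$. The graph has $O(s^3)$ edges, so $\|A\|_F^2=O(s^3/N)\to0$.

Define the signed measure
$$\nu_l=b_l^{-1}\,\mathbb E[\xi_1\xi_y\,\delta_A].$$
Its total mass is zero. We have $c_1=\xi_1\xi_y\mu$ when $l=0$, and $c_1=0$ otherwise. Hence
$$\int c_1\,d\nu_l=\mathbf 1\{l=0\}. \tag{6}$$

Let $\mathcal P_a$ be the set of simple paths from $1$ to $y$ with $a$ inner vertices, all in $\{3,\dots,p\}$. It has $(p-2)_a$ elements, each with $\omega_P=N(N+2)\cdots(N+2a)$.

**Lemma A2.** *(a) For fixed $a$ and every $P\in\mathcal P_a$,*
$$\int A^Pd\nu_l=\frac{\binom la+o(1)}{(p-2)_a}.$$

*(b) The multigraphs outside $\mathcal P_0\cup\dots\cup\mathcal P_m$ contribute $o(N)$ to $\sum_G\omega_G(\int A^Gd\nu_l)^2$.*

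*Proof.* Call $G$ *odd* if its vertices of odd degree are exactly $1$ and $y$. Averaging over the signs shows that $\int A^Gd\nu_l=b_l^{-1}\mathbb E\bar W^G$ for odd $G$. For other $G$ the integral is zero.

(a) By exchangeability, $(p-2)_a\mathbb E\bar W^P=\mathbb ES_a$, where $S_a=\sum_{P'\in\mathcal P_a}\bar W^{P'}$. All entries of $W$ are nonnegative. Marking $a$ of the $l$ inner vertices on each shortest path gives $S_a\ge\binom lab_l$. Dropping the requirement of distinct vertices gives
$$S_a\le(\bar W^{a+1})_{1y}=\sum_{d\ge l+1}\binom{d-1}a(W^d)_{1y}.$$
The term $d=l+1$ equals $\binom lab_l$. A walk of length $d$ has at most $2^d$ possible sequences of layers. It crosses each link forward at least once, and the first such crossings together contribute $b_l$. Every other step contributes at most $s\mu$. Thus $(W^d)_{1y}\le2^db_l(s\mu)^{d-l-1}$, and the terms with $d>l+1$ sum to $o(b_l)$.

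(b) Let primes denote an independent copy of the chain. The full sum in (b) is $b_l^{-2}\mathbb E\Phi$, where
$$\Phi=\sum_{G\text{ odd}}\omega_G\bar W^G\bar W'^G.$$
By (a), the paths in $\mathcal P_0\cup\dots\cup\mathcal P_m$ contribute $(1+o(1))N\sum_a\binom la^2\kappa^{-a}$. It suffices to bound the full sum by the same quantity.

Let $O$ be the set of vertices shared by the two chains, including $1$ and $y$. Only multigraphs on $O$ contribute to $\Phi$. Let $K$ be the number of shared edges, and put $x=\langle\bar W,\bar W'\rangle$, which is uniformly $o(1)$.

Rows of $W$ have norm at most $\sqrt s\mu$. Rows of $\bar W-W=W\bar W$ have norm at most $2s^{3/2}\mu^2$. Summing over the rows in $O$ and using $s^2\le\sqrt N$,
$$Nx\le2\varepsilon K+C|O|Ns^2\mu^3\le2\varepsilon K+C\varepsilon|O|. \tag{7}$$
We split according to whether $|O|$ exceeds a constant $R$, chosen below.

*Small overlap.* An odd multigraph contains a simple path $P$ from $1$ to $y$, because these two vertices must lie in the same component. Suppose $P$ has $a+1$ edges. By (4), $\omega_G$ is at most $\omega_P$ times the weight of $G-P$ computed with $N+2a+2$ in place of $N$. Summing over $G-P$ gives
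$$\Phi\le(1-x)^{-N/2-|O|}\sum_{a\le|O|}\sum_{P\in\mathcal P_a}\omega_P\bar W^P\bar W'^P.$$
If $|O|\le R$, then $K\le R^2$, and the first factor is $1+o(1)$ by (7). Part (a) now yields
$$b_l^{-2}\,\mathbb E[\Phi;|O|\le R]\le(1+o(1))N\sum_a\binom la^2\kappa^{-a}.$$

*Large overlap.* Here we use $\Phi\le(1-x)^{-N/2}\le e^{Nx}$. Condition on both labelings. Let $\pi_e=1/h_i$ if the pair $e$ joins $U_i$ to $U_{i+1}$, and let $\pi_e=0$ otherwise.

A uniform matching of size $h$ contains $j\le h$ specified edges with probability at most $1/(h)_j\le(3/h)^j$. The chain therefore contains an edge set $\mathcal F$ with probability at most $\prod_{e\in\mathcal F}3\pi_e$. Expanding $3^K$ over the sets of shared edges gives
$$\mathbb E[3^K\mid\text{labels}]\le\prod_{e\subset O}(1+18\pi_e\pi'_e)\le\exp\Big(9\sum_{e\subset O}(\pi_e^2+\pi_e'^2)\Big).$$
With $R_i=|U_i\cap O|$, the choice of $h_i$ gives
$$\sum_{e\subset O}\pi_e^2=\sum_i\frac{R_iR_{i+1}}{h_i^2}\le\sum_i\max(R_i,R_{i+1})\le2|O|,$$
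and the same bound holds for $\pi'$. Together with (7), this shows that $\mathbb E[\Phi\mid\text{labels}]\le e^{C|O|}$.

Each chain has $n_*\le ls^{2-2^{1-l}}$ inner vertices. A union bound gives
$$\Pr(|O|\ge j+2)\le\Big(\frac{n_*^2}{p-2}\Big)^j\le\big(CN^{-2^{-l}}\big)^j.$$
Hence $\mathbb E[\Phi;|O|>R]=O(N^{-2^{-l}(R-2)})$. Since $b_l\ge\mu^{l+1}\ge N^{-l-1}$, this is $o(Nb_l^2)$ for a large enough constant $R$. ∎

**Lemma A3.** *There is a finitely supported signed measure $\nu$ on $\Theta$ such that*
$$\int d\nu=0,\qquad\int c_1\,d\nu=1,\qquad|\nu|(\Theta)\le\frac{C}{\varepsilon^{(m+1)/2}B_m},$$
*and $g=\int L_\theta\,d\nu$ satisfies $\mathbb E_0g^2\le(1+o(1))N/V_m$. On its support, $c_2=1$, $c_1^2\le\varepsilon/N$ and $\sigma^2\Omega_{11}=1+o(1)$.*

*Proof.* Let $x_0,\dots,x_m$ solve the triangular system
$$\sum_{l=0}^mx_l\binom la=\frac{(-\kappa)^a}{V_m},\qquad a=0,\dots,m.$$
Multiplying equation $a$ by $(-1)^a$ and summing gives $x_0=1$. Take $\nu=\sum_lx_l\nu_l$. The three displayed properties follow from (5), (6) and $B_l\ge B_m$. The claims about the support hold by construction.

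By Lemma A2(b) and the triangle inequality, multigraphs outside $\mathcal P_0\cup\dots\cup\mathcal P_m$ contribute $o(N)$ to the bound in Lemma A1. Lemma A2(a) evaluates the rest:
$$\mathbb E_0g^2\le\sum_{a=0}^m\frac{N^{a+1}}{p^a}\cdot\frac{\kappa^{2a}}{V_m^2}+o(N)=\frac N{V_m}+o(N).\qquad∎$$

### A.3 Bias and Variance of the Corrected Estimator

Put $\lambda=\log N/\sqrt N$, $D=\Omega-\tilde\Omega$ and $\Delta=c-\tilde c$. Since $I-\tilde\Omega\Sigma=D\Sigma$, the conditional mean of (2) telescopes:
$$\mathbb E[\hat c^{(m)}\mid\text{pilot}]-c=-(D\Sigma)^{m+1}\Delta. \tag{8}$$

**Lemma A4.** *Fix $\zeta>0$ and $l\ge1$. With probability at least $1-N^{-\zeta}$,*
$$\|\Delta\|\le C\sqrt s\lambda,\qquad\|D\|_{1\to1}\le Cs\lambda,\qquad\|(D\Sigma)^l\Delta\|_\infty\le Cs^{\alpha_l}\lambda^{l+1}.$$

*Proof.* For a fixed set $J$, the error $\|(\hat\Psi-\Psi(\theta))_{JJ}\|$ is at most $C\{\sqrt{(|J|+x)/n}+(|J|+x)/n\}$ with probability at least $1-2e^{-x}$ (Vershynin, 2018, Theorem 4.6.1). Take $x$ to be a large multiple of $|J|\log N$ and apply a union bound. By the definition of $\tilde\theta$, the matrix $Q=\Psi(\tilde\theta)-\Psi(\theta)$ then satisfies
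$$\|Q_{JJ}\|\le C\lambda\sqrt{|J|}\qquad\text{for all }|J|\le4s^2.$$

Define $|u|_d=\max(\|u\|,\|u\|_1/\sqrt d)$. Sort the coordinates of $u$ by magnitude and cut them into blocks of size $\lceil d\rceil$. The Euclidean norms of the blocks sum to at most $2|u|_d$. Therefore
$$|u^\top Qv|\le C\lambda\sqrt d\,|u|_d|v|_d,\qquad1\le d\le s^2. \tag{9}$$

We use the identities
$$\tilde\Sigma D=Q_{zz}\Omega,\qquad\tilde\Sigma\Delta=Q_{zz}c-Q_{zr}.$$
Let $v_1$ be either $De_j$ or $\Delta$. It has at most $2s$ nonzero entries, and $\Omega e_j$ and $c$ have at most $s$. By (9), $v_1^\top\tilde\Sigma v_1\le C\lambda\sqrt s\|v_1\|$. Hence $\|v_1\|\le C\sqrt s\lambda$ and $\|v_1\|_1\le Cs\lambda$, which proves the first two claims.

Now put $v_{h+1}=D\Sigma v_h$, so that $\tilde\Sigma v_{h+1}=Q_{zz}v_h$. Set
$$d_h=s^{2-2^{1-h}},\qquad\rho_h=\lambda^hs^{h-1+2^{-h}}.$$
These satisfy $\sqrt{d_h}\,\rho_h=(s\lambda)^h$ and $\rho_{h+1}=\lambda\sqrt{d_{h+1}}\,\rho_h$. We show by induction that $|v_h|_{d_h}\le C\rho_h$. The case $h=1$ was just proved. Assumption 2(iii) gives
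$$\|v_{h+1}\|_1\le C(s\lambda)^{h+1}=C\sqrt{d_{h+1}}\,\rho_{h+1}.$$
Applying (9) with $d=d_{h+1}\ge d_h$,
$$\|v_{h+1}\|^2\le Mv_{h+1}^\top Q_{zz}v_h\le C\rho_{h+1}\max(\|v_{h+1}\|,\rho_{h+1}).$$
This completes the induction.

Let $v_h$ start from $De_j$, and let $v'_h$ start from $\Delta$. By symmetry of $D$ and $\Sigma$, we have $e_j^\top(D\Sigma)^l\Delta=v_h^\top\Sigma v'_{h'}$ whenever $h+h'=l+1$.

If $l=2h-1$, this is at most $C\rho_h^2=Cs^{\alpha_l}\lambda^{l+1}$ in absolute value. If $l=2h$, substitute $\Sigma=\tilde\Sigma-Q_{zz}$ to get
$$v_h^\top\Sigma v'_{h+1}=v_h^\top Q_{zz}v'_h-v_{h+1}^\top\tilde\Sigma v'_{h+1}.$$
By (9), the first term is bounded by $C\lambda\sqrt{d_h}\,\rho_h^2=Cs^{\alpha_l}\lambda^{l+1}$. The second is bounded by $C\rho_{h+1}^2$, which is smaller by the factor $s\lambda\to0$.

For $l=1$, Assumption 2(iii) was not used. For $l=2$ it can be avoided: $\|D\|\le Cs\lambda$ bounds the second term by $Cs^3\lambda^4=o(s^{3/2}\lambda^3)$. ∎

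**Lemma A5.** *The conditional variance of $\hat c_j^{(m)}$ given the pilot is always at most $C/N$. On the event of Lemma A4 it equals $(V_m+o(1))\sigma^2\Omega_{jj}/N$, uniformly in $j$ and $\theta$.*

*Proof.* Put $x_i=\Sigma^{-1/2}z_i$ and $X_i=x_ix_i^\top-I$. Also put $E=\Sigma^{1/2}D\Sigma^{1/2}$, $\bar\Delta=\Sigma^{1/2}\Delta$ and $v=\Sigma^{-1/2}e_j$, so that $\|v\|^2=\Omega_{jj}$. Coordinate $j$ of the $l$th kernel in (2) is
$$v^\top\prod_{a=1}^l\{E-(I-E)X_{i_a}\}\,(I-E)\,(x_{i_0}\epsilon_{i_0}+X_{i_0}\bar\Delta+\bar\Delta).$$

Expand this product. A term with $a\ge1$ random factors has mean zero in each of its $a$ observations, given the others. Its U-statistic thus has variance at most $a!/(N-n)_a$ times the second moment of the kernel. For fixed vectors $u,u'$,
$$\mathbb E\|X_iu\|^2=(p+1)\|u\|^2,\qquad\mathbb E(u^\top X_iu')^2\le2\|u\|^2\|u'\|^2,\qquad\mathbb E(u^\top x_i\epsilon_i)^2=\sigma^2\|u\|^2.$$
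The norms of $E$ and $\bar\Delta$ are always bounded. Each term therefore has variance $O(p^{a-1}/N^a)=O(1/N)$. On the event of Lemma A4, both norms tend to zero, and every term containing $E$ or $\bar\Delta$ has variance $o(1/N)$.

The remaining terms are $(-1)^lY_l$ for $0\le l\le m$, where
$$Y_l=\mathbb U[v^\top X_{i_1}\cdots X_{i_l}x_{i_0}\epsilon_{i_0}].$$
Two such kernels are uncorrelated unless they have the same index set and the same $i_0$. Hence the $Y_l$ are uncorrelated, and
$$\mathbb EY_l^2=\frac{\sigma^2}{(N-n)_{l+1}}\sum_{\pi\in S_l}\mathbb E\big[v^\top X_1\cdots X_lX_{\pi(l)}\cdots X_{\pi(1)}v\big].$$

By rotation invariance, take $v=\sqrt{\Omega_{jj}}\,e_1$. Expand the matrix products as two walks of length $l$ starting at $1$. Since $\mathbb EX_{ab}X_{cd}=\delta_{ac}\delta_{bd}+\delta_{ad}\delta_{bc}$, the walks must use the same multiset of edges.

If the first walk is self-avoiding, the second must equal it and $\pi$ must be the identity. These cases contribute $(p-1)_l\,\Omega_{jj}$. There are $O(p^{l-1})$ other first walks, each with a bounded contribution. Thus $\mathbb EY_l^2=(\kappa^l+o(1))\sigma^2\Omega_{jj}/N$. Summing over $l$ proves the lemma. ∎

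### A.4 Proofs of the Main Results

*Proof of Theorem 1.* (i) Let $B$ be the largest absolute bias over the parameters with $c_2=1$. Since $B=o(B_m)$, we may let $\varepsilon\to0$ so slowly that $B\,|\nu|(\Theta)\to0$ in Lemma A3. We may assume that $\operatorname{Var}_0\phi<\infty$. Because $\mathbb E_0g=0$,
$$\operatorname{Cov}_0(\phi,g)=\int\mathbb E_\theta\phi\,d\nu=1+o(1).$$
Cauchy–Schwarz gives $\operatorname{Var}_0\phi\ge(1-o(1))V_m/N$.

(ii) Apply Lemma A4 with $l=m+1$ and $\zeta=m+2$. On its event, the conditional bias (8) is $O(B_{m+1}\log^{m+2}N)$, which is $o(N^{-1/2})$. Off the event it is bounded. This proves the bias bound and shows that the conditional mean has variance $o(1/N)$. Lemma A5 and the law of total variance complete the proof. ∎

*Proof of Theorem 2.* By Theorem 1(ii) and independence, the proposed estimator satisfies
$$\mathcal R\le V_m+o(1)+CNTB_{m+1}^2\log^{2m+4}N=V_m+o(1).$$
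It remains to prove the lower bounds.

(i) Since $NTB_m^2=T/T_m\to\infty$, we may choose $\varepsilon\to0$ so that $\Lambda=|\nu|(\Theta)$ satisfies $\Lambda^2=o(NT)$. Fix $\eta\in(0,1)$. For $|u|\le\eta/\Lambda$,
$$\Pi_u=(1-\eta)\delta_{\theta_0}+\eta|\nu|/\Lambda+u\nu$$
is a probability measure on $\Theta$. Draw $\theta_t\sim\Pi_{uw_t}$ independently over $t$.

The mixture density of period $t$ relative to $\theta_0$ is at least $1-\eta$, and its derivative in $u$ is $w_tg$. The Fisher information of the panel is therefore at most $T\,\mathbb E_0g^2/(1-\eta)$.

Give $u$ the squared-cosine prior on $[-u_0,u_0]$, with $u_0=\eta/(M\Lambda)$. This prior has information $\pi^2/u_0^2=o(NT)$. The van Trees inequality bounds the Bayes risk below by the reciprocal of the expected information plus the prior information (Gill and Levit, 1995). Hence every estimator $\hat u$ satisfies
$$\mathbb E(\hat u-u)^2\ge(1-\eta-o(1))\frac{V_m}{NT}.$$

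Given $u$, the target $\psi$ has mean $u+\gamma$ for a known constant $\gamma$, and variance at most $\varepsilon/(NT)$. Take $\hat u=\hat\psi-\gamma$. By the triangle inequality in $L^2$, the same lower bound holds for $\mathbb E(\hat\psi-\psi)^2$. The denominator of $\mathcal R$ is $1+o(1)$ on the support of the prior. Letting $\eta\downarrow0$ proves the claim.

(ii) Replacing $r_t$ by $f_tr_t$ makes the cross-sections identically distributed, with $c=\Gamma$. Consider the one-period estimator $\bar\phi=T^{-1}\sum_t\phi_t$. It has the same mean as $\hat\psi$, and convexity gives
$$\operatorname{Var}\hat\psi=T^{-2}\sum_t\operatorname{Var}\phi_t\ge T^{-1}\operatorname{Var}\bar\phi.$$
Along any subsequence on which $\sup\mathcal R$ is bounded, $\operatorname{bias}(\bar\phi)=O((NT)^{-1/2})=o(B_m)$. Theorem 1(i) then gives the bound. ∎

*Proof of Proposition 1.* Since $T\le N^{m+1}$, the event of Lemma A4 holds in all periods with probability tending to one. Condition on the pilot samples and work on this event.

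We have $\|\tilde C-F\Gamma^\top\|/\sqrt T\le C\sqrt s\lambda\to0$. By Weyl's inequality, the $k$ leading singular values of $\tilde C/\sqrt T$ exceed $1/(2M)$. Thus $\hat F=\tilde CR$ for a matrix with $\|R\|\le2M$, and the $\hat f_t$ are uniformly bounded. If $P_F$ projects onto the columns of $F$, then
$$\|I-H^\top H\|=T^{-1}\|(I-P_F)(\tilde C-F\Gamma^\top)R\|^2\to0.$$

By (8) and Lemma A4, uniformly in $j$,
$$\hat\Gamma_j-H^\top\Gamma_j=\frac1T\sum_tY_{t,j}\hat f_t+o((NT)^{-1/2}),$$
where $Y_{t,j}$ is $\hat c_{t,j}^{(m)}$ minus its conditional mean. These variables are independent over $t$, with variances given by Lemma A5.

Each $Y_{t,j}$ is a Gaussian polynomial of degree at most $2m+2$. Hypercontractivity gives $\|Y_{t,j}\|_{L^q}\le Cq^{m+1}N^{-1/2}$ for $q\ge2$ (Janson, 1997, Chapter 5). The case $q=4$ verifies Lyapunov's condition and proves the normal limit.

For independent centered variables and $q\ge2$, Pinelis (1994, Theorem 4.1) gives
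$$\Big\|\sum_tY_t\Big\|_{L^q}\le C\sqrt q\Big(\sum_t\mathbb EY_t^2\Big)^{1/2}+Cq\,\big\|\max_t|Y_t|\big\|_{L^q}.$$
Take $q=\log N$, so that $T^{1/q}$ and $p^{1/q}$ are bounded. As $T\ge N^\delta$, the first term dominates. The $L^q$ norm of $\max_j\|\hat\Gamma_j-H^\top\Gamma_j\|$ is then $O(\sqrt{\log p/(NT)})$.

By Markov's inequality, this maximum is at most $\tau$ with probability tending to one. In that case thresholding removes every zero row, and each of the at most $s$ other rows has error at most $2\tau$. ∎

*Proof of Proposition 2.* Apply the proof of Theorem 1(i) with $m=1$ along subsequences. It gives $a>0$ and parameters with $c_2=1$ at which the absolute bias of $\phi$ is at least $2as/N$. Use these parameters in every period, with $\Gamma=c$ and any signs $f_t$.

Write $\phi_t=\phi(Z_t,r_t)$. Then
$$\frac1T\sum_t\phi_t\hat f_t-H\Gamma_1=\frac1T\sum_t(f_t\phi_t-\Gamma_1)+\frac1T\sum_t(\phi_t-\Gamma_1f_t)(\hat f_t-f_t).$$
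Since $\phi$ is odd, the first average has independent and identically distributed terms. It equals the bias plus $O_p((NT)^{-1/2})$, and this remainder is $o_p(s/N)$. By Cauchy–Schwarz, the second average is $O_p(N^{-1/2})\,o_p(s/\sqrt N)=o_p(s/N)$. ∎
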